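# LINEAR PROGRAMMING AND MARKOV DECISION CHAINS WITH CONSTRAINTS AT EVERY EPOCH

Claude

*Autonomous unpublished manuscript*

We consider a finite Markov decision process whose state-action distribution must satisfy given linear constraints at every epoch. Equivalently, we consider an infinite horizon linear program with stationary data and a bounded one-period feasible set. Let the initial vector lie in the relative interior of the set from which the constraints can be met forever. We prove that the optimal average reward then converges to the infimum of the values of a family of finite linear programs. For rational data the limit can be computed to any accuracy. No recurrence, controllability or strict feasibility is assumed. On the relative boundary the limit need not exist.
(DYNAMIC PROGRAMMING–MARKOV; PROGRAMMING–INFINITE HORIZON)

## 1. Introduction

Linear programs for the average reward criterion go back to Manne [13]. Denardo and Fox [4] took up the multichain case, and Hordijk and Kallenberg [10] showed that one program suffices. Its $x$-variables describe the recurrent behaviour, its $y$-variables account for the transient behaviour, and its right-hand side is a strictly positive distribution $\beta$. In [11] they used it to treat constraints on long-run averages.

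A budget or a capacity, however, usually has to be respected in every period. With such constraints a decision may lead to infeasibility arbitrarily far in the future. The set $B$ of feasible initial distributions need not be a polytope. By [1], deciding membership of $B$ is at least as hard as the positivity problem for linear recurrences. Both the program of [10] and truncation of the horizon can give a wrong value.

Earlier results need additional hypotheses. Gale [6] assumes that the best stationary state can be reached. Grinold [8] treats discounted programs. Yan [19] and Goldsztajn and Avrachenkov [7] meet our model as the fluid limit of weakly coupled processes, and give conditions under which the best stationary reward is attained. Renault [15] proves that the limit value exists for compact nonexpansive problems. Borkar, Gaitsgory and Shvartsman [3] bound the limit values of general control problems by a dual pair of infinite-dimensional versions of the program of [10], but the two bounds may differ. Rungger and Tabuada [16] approximate sets such as $B$ for controllable systems.

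Here we assume only that $\beta$ lies in the relative interior of $B$. If every state distribution admits a decision, this is precisely the condition $\beta>0$ of [10].

The model and the results are stated in §2. In §3.1 we show that each variable has its own rate and order of decay. In §3.2 we prove that any feasible plan can be approximated by one which is eventually an exponential polynomial. The linear programs are given in §3.3. They again have $x$- and $y$-variables, but these may rotate, and the $y$-variables may be higher moments of the transient flow. The algorithm and three examples follow in §3.4.

Several tools are borrowed. Linear programming over a field of rational functions is from [12], [9], and elimination by polynomial matrices is as in [14]. Positive real exponentials serve as witnesses of infinite feasibility in Tiwari's work on deterministic loops [18]. The slow passage between two plans in §3.3 resembles a construction in [21], and the invariant sets in §3.4 follow [2].

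## 2. Preliminaries

### 2.1 *The Model*

Consider finitely many states $i$ and actions $a$, with transition probabilities $p_{iaj}$, rewards $r_{ia}$ and initial distribution $\beta$. For a given policy let $x_{ia}(t)$ be the probability of state $i$ and action $a$ at epoch $t=1,2,\dots$. We require that $x(t)$ belongs to a given polytope $\mathcal X$ for all $t$. With $(Sx)_j=\sum_a x_{ja}$ and $(Px)_j=\sum_{i,a}p_{iaj}x_{ia}$ we have

$$x(t)\in\mathcal X,\qquad Sx(1)=\beta,\qquad Sx(t+1)=Px(t),\qquad t\geqslant1. \tag{1}$$

A sequence satisfying (1) is called a *plan* from $\beta$. Every plan is generated by the Markov policy $\pi^t_{ia}=x_{ia}(t)/\sum_b x_{ib}(t)$, defined arbitrarily where the denominator vanishes.

From now on $\mathcal X$ is any polytope and $S,P$ are any linear maps. This is the same class of problems. Indeed, take as states the vertices of a simplex containing $S\mathcal X\cup P\mathcal X$, and let an action name a vertex of $\mathcal X$ and the next state. Then require that the mean current and next states are the images of the mean vertex under $S$ and $P$.

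Let $B$ be the set of all $\beta$ from which a plan exists. We assume that it is nonempty. By compactness, $B$ is the intersection of the polytopes $B_T$ of initial vectors which are feasible for $T$ periods. Its relative interior is denoted by $\operatorname{ri}B$. For $\beta\in B$ define

$$\phi_n(\beta)=\max\ \frac1n\sum_{t=1}^n r\cdot x(t),$$

where the maximum is over all (infinite) plans from $\beta$.

We use the following *standard form*. The variables $x_j$ are the weights of the vertices of $\mathcal X$. A row of ones is appended to $S$ and to $P$, and an entry 1 to $\beta$. The condition $x(t)\in\mathcal X$ then becomes $x(t)\geqslant0$.

An *exponential polynomial* is a finite sum $\sum_\mu p_\mu(t)\mu^t$ with polynomials $p_\mu$ and complex *bases* $\mu\ne0$. It is a *trigonometric polynomial* if the $p_\mu$ are constant and $|\mu|=1$. We then write $p(t)=\sum_\mu p[\mu]\mu^t$.

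DEFINITION. A real sequence is *regular* if, for large $t$, it is zero or it is an exponential polynomial of the form $\rho^tt^k(p(t)+o(1))$, where $\rho>0$ and $p$ is a trigonometric polynomial with $\inf p>0$. A vector sequence is regular if its components are.

Sums of regular sequences are regular. A regular plan approaches a trigonometric polynomial at a geometric rate, so its average reward converges.

### 2.2 *Review of the Main Results*

For $\beta\in\operatorname{ri}B$ we prove the following.

(i) The limit $\phi(\beta)=\lim_n\phi_n(\beta)$ exists. It equals the optimal lim inf average reward, the optimal lim sup average reward, and the limit of the normalized discounted values.

(ii) For every $\epsilon>0$ some regular plan from $\beta$ has average reward at least $\phi(\beta)-\epsilon$.

(iii) $\phi(\beta)=\inf_{T,d}\psi_{T,d}(\beta)$, where $\psi_{T,d}(\beta)$ is the value of the finite linear program (10)–(12).

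(iv) For rational data and rational $\epsilon>0$ the following algorithm stops, and it determines $\phi(\beta)$ to within $\epsilon$.

1. Classify the variables as in the Remark of §3.1.
2. Solve the programs (10)–(12) for successive pairs $(T,d)$. Each gives an upper bound.
3. At the same time, enumerate the lower bounds certified by the invariant sets of §3.4.
4. Stop when an upper and a lower bound differ by less than $\epsilon$.

We also show that, for rational data, $B$ itself can be computed to any accuracy in the Hausdorff metric. We obtain no bound on the running time, and the algorithm does not test whether $\beta\in\operatorname{ri}B$.

## 3. Average Expected Reward

### 3.1 *Some Theorems*

Let $(\sigma x)(t)=x(t+1)$ and $Q(z)=zS-P$. A *solution* is a sequence with $Q(\sigma)x=0$, and a *flow* is a nonnegative solution. The *mass* $\sum_jx_j(t)$ of a flow is constant, so flows are bounded. Plans are the flows of mass one.

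Put $\|x\|_\gamma=\sup_t\gamma^{-t}|x(t)|$. Fix an explicit smooth nonincreasing function $\theta$ which is 1 on $(-\infty,3]$ and 0 on $[4,\infty)$, and put $\theta_n(t)=\theta(t/n)$. The letters $c,C$ denote positive constants.

We use the Hermite and Smith forms of polynomial matrices [14]. We also use the fact that the theorems of Farkas and Gordan and the duality theorem hold over every ordered field (cf. [12]).

Let $U$ be a set of components. Unimodular row operations turn $Q(\sigma)x=0$ into

$$A'(\sigma)x_{U^c}+A''(\sigma)x_U=0,\qquad Q_U(\sigma)x_U=0,$$

where $A'$ has full row rank. A solution of the second system is called a *$U$-solution*.

THEOREM 1. *For all but finitely many $\gamma>0$ there is a $C$ such that every $U$-solution $u$ with $\|u\|_\gamma<\infty$ extends to a solution $x$ with $\|x\|_\gamma\leqslant C\|u\|_\gamma$.*

PROOF. The matrix $A'$ has a rational right inverse. If this has no pole on $|z|=\gamma$, its Laurent series $\sum G_sz^s$ on that circle satisfies $\sum|G_s|\gamma^s<\infty$. Apply $\sum G_s\sigma^s$ to $-A''(\sigma)u$, continued by zero for $t\leqslant0$. Q.E.D.

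For an integer $k$, we say that a scalar sequence $f$ has *order* $k$ if

$$\sum_{t\leqslant n}|f(t)|=O(n^{k+1})\quad(k\geqslant0),\qquad\qquad \sum_t t^{-k-1}|f(t)|<\infty\quad(k<0). \tag{2}$$

THEOREM 2. *There are a partition $J_1,\dots,J_q,J_0$ of the components, rates $1=\rho_1>\dots>\rho_q>0$ and integers $k_j$, $j\notin J_0$, with the following properties. Here $U_l=J_l\cup\dots\cup J_q\cup J_0$ and $U_{q+1}=J_0$.*

a. *For every flow $x$, the sequence $\rho_l^{-t}x_j(t)$ has order $k_j$ if $j\in J_l$, $l\geqslant1$, and $x_j$ is eventually zero if $j\in J_0$.*

b. *For each $l=1,\dots,q$ and all small $\delta>0$ there is an exponential polynomial $s^\delta$, vanishing on $U_{l+1}$, such that $\rho_l^ts^\delta(t)$ is a $U_l$-solution. For $j\in J_l$, uniformly in $\delta$ and $t\geqslant1$,*

$$\begin{aligned}&ct^{k_j}\leqslant s_j^\delta(t)\leqslant Ct^{k_j},&&k_j\geqslant0,\\ &s_j^\delta(t)=c_j(\delta)\,\delta^{-k_j}(1-\delta)^t,\quad c\leqslant c_j(\delta)\leqslant C,&&k_j<0.\end{aligned}\tag{3}$$

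c. *If $l\geqslant2$ and $0<\gamma<\rho_{l-1}$, every $U_l$-solution $u$ with $\|u\|_\gamma<\infty$ extends to a solution which is nonnegative outside $U_l$ and is bounded by $C_\gamma\|u\|_\gamma$.*

PROOF. We construct the sets $J_l$ one at a time. After some preparations, the inductive step consists of four propositions.

Suppose that $J_1,\dots,J_{l-1}$ have been found, and let $U=U_l$ be the remaining set. If $l\geqslant2$, property c follows from the earlier steps. Indeed, we may increase $\gamma$ so that Theorem 1 applies. For $i<l$ and small $\delta$, extend the sequences $\rho_i^ts^\delta$ of level $i$ to flows. Their sum vanishes on $U$ and is at least $c\gamma^t$ elsewhere. Add a multiple of it to the extension of Theorem 1.

If $U$ is empty, we are done. Otherwise let $\rho$ be the infimum of the $\gamma$ for which every flow has $x_U=O(\gamma^t)$. For $l=1$ we have $\rho=1$. For $l\geqslant2$, Proposition 4 of the previous step gives $\rho<\rho_{l-1}$.

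For $\gamma$ slightly above $\rho$, the system $Q_U(\gamma)y=0$ has no solution with $y\geqslant0$, $y\ne0$, because $\gamma^ty$ would extend to a flow. Order $\mathbf R(z)$ by the sign just to the right of $\rho$. By Gordan's theorem there is a polynomial combination $h$ of the rows of $Q_U$ with

$$h_j(z)=(z-\rho)^{b_j}u_j(z),\qquad u_j(\rho)>0,\qquad j\in U.$$

Suppose that $\rho=0$. Multiply $\sum_jh_j(\sigma)x_j=0$ by $M^t$ and sum over $t\geqslant1$. For large $M$, every $x_j(t)$ with $t>b_j$ gets a positive coefficient, and no other term occurs. These terms therefore vanish, and we finish with $J_0=U$.

Now let $\rho_l=\rho>0$. Replace $Q_U(z)$ by $Q_U(\rho z)$, and $h(z)$ by $h(\rho z)$. For a flow $x$ write $f=\rho^{-t}x_U$.

Call a polynomial $U$-solution *positive* if its nonzero components have positive leading coefficients. For such a solution $p$, the terms of $\sum_jh_j(\sigma)p_j=0$ cannot cancel, so $\deg p_j<b_j$. By addition we obtain a positive solution $p^0$ with the largest support $J^+$ and the largest degrees $k_j$, $j\in J^+$. After a shift, $p^0_j(t)>0$ for $j\in J^+$ and $t\geqslant1$. Put $U^0=U\setminus J^+$.

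PROPOSITION 1. *For $j\in J^+$ the sequence $f_j$ has order $k_j$, and for $j\in U^0$ it is summable.*

PROOF. The series $\tilde f(z)=\sum_tf(t)z^{-t}$ converges for $z>1$, and $Q_U(z)\tilde f(z)=b(z)$ is a polynomial. For $z$ slightly above 1, the set $\{y\geqslant0\mid Q_U(z)y=b(z)\}$ is bounded, since $h(z)>0$. Its vertices are the values of finitely many rational basic solutions $y(z)$ which are nonnegative just to the right of 1.

For each of these, $\operatorname{Res}_{z=1}z^ty(z)$ is a positive polynomial solution. Hence $y_j$ has a pole of order at most $k_j+1$ if $j\in J^+$, and no pole otherwise. The corresponding bounds hold for the convex combination $\tilde f(z)$. Take $z=1+1/n$.

Next put $z=1-\delta$, and order $\mathbf R(\delta)$ by the sign for small $\delta>0$. Let $\mathcal Y$ be the set of rational vectors $y(\delta)$ with

$$Q_U(1-\delta)y=0,\qquad y_j=O(\delta^{-k_j}),\ j\in J^+,\qquad y_j\geqslant0,\ j\in U^0.$$

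For $j\in U^0$ let $m_j\leqslant\infty$ be the infimum over $\mathcal Y$ of the order of $y_j$ at $\delta=0$. Let $J^-$ be the set of $j\in U^0$ with $m_j<\infty$, and put $k_j=-m_j$ there. Define $J_l=J^+\cup J^-$.

PROPOSITION 2. *We have $m_j\geqslant1$, and property* b *holds.*

PROOF. For $y\in\mathcal Y$ expand $y(\delta)(1-\delta)^t=\sum_i\delta^iq_i(t)$. Each $q_i$ is a polynomial solution, of degree at most $k_j+i$ in component $j\in J^+$. Suppose that the least order $i$ of the components of $y$ in $U^0$ is at most zero. On $U^0$ the vector $q_i$ is then constant, nonnegative and nonzero. So $q_i+Mp^0$ is positive for large $M$, contrary to the choice of $J^+$.

Thus $m_j\geqslant1$, and by addition one $y^0\in\mathcal Y$ attains all the $m_j$. With its expansion, define

$$s^\delta(t)=y^0(\delta)(1-\delta)^t-\sum_{i<0}\delta^iq_i(t)+Mp^0(t).$$

On $U^0$ only the first term is present. For $j\in J^+$, the $k_j$-th derivative of $\delta^{k_j}y_j^0(\delta)(1-\delta)^t$ with respect to $\delta$ is $O(t^{k_j})$, uniformly for small $\delta\geqslant0$. By Taylor's formula the first two terms together are $O(t^{k_j})$. A large fixed $M$ gives (3).

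PROPOSITION 3. *For $j\in J^-$ the sequence $f_j$ has order $k_j$. For $j\in U_{l+1}$ it has every negative order.*

PROOF. Replace the infinite $m_j$ by arbitrary positive integers. Over $\mathbf R(\delta)$, maximize $\sum_{U^0}\delta^{-m_j}y_j$ subject to $Q_U(1-\delta)y=0$, $y_j\geqslant0$ on $U^0$, and $|y_j|\leqslant\delta^{-k_j}$ on $J^+$. Every feasible value is $O(1)$, hence below $1/\delta$. So the optimum exists and is $O(1)$.

By duality some vector $h$ in the row space has $h_j\geqslant\delta^{-m_j}$ on $U^0$ and $h_j=O(\delta^{k_j})$ on $J^+$. Clearing denominators, we obtain an integer $M$ and a polynomial combination $h$ of the rows such that

$$h_j=\delta^{b_j}u_j(\delta),\quad u_j(0)>0,\quad b_j\leqslant M-m_j,\qquad j\in U^0,$$

while $\delta^{M+k_j}$ divides $h_j$ for $j\in J^+$. Let $\nabla\xi(t)=\xi(t)-\xi(t-1)$. If $\xi$ has finite support in $t\geqslant1$, summation by parts gives

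$$\sum_j\sum_tf_j(t)\,(h_j(\nabla)\xi)(t)=0. \tag{4}$$

We show for $i=0,\dots,M-1$ that $\sum_tt^{(i-b_j)^+}f_j(t)<\infty$, $j\in U^0$. The case $i=0$ is Proposition 1, and the case $i=M-1$ implies the assertion.

Let $i\geqslant1$ and assume the statement for $i-1$. Let $\xi$ vanish for $t\leqslant0$ and satisfy $\nabla^i\xi=\theta_n$ for $t\geqslant1$. For large $t$ it is a polynomial of degree at most $i-1$. Hence, for fixed $n$, we have $\nabla^b(\xi\theta_{n'})=O(t^{i-1-b})$ uniformly in $n'\geqslant n$. Let $n'\to\infty$. By the induction hypothesis, by $\sum_tt^{-k_j-2}f_j(t)<\infty$ on $J^+$, and by dominated convergence, (4) holds for $\xi$.

For $b\leqslant i$ we have $0\leqslant\nabla^b\xi\leqslant t^{i-b}$. For $b>i$ the sequence $\nabla^b\xi$ is bounded uniformly in $n$, is $O(n^{i-b})$ outside a fixed initial segment, and vanishes beyond $4n+b$. So each $j\in J^+$ contributes $O(1+n^{i-M-k_j}n^{k_j+1})=O(1)$ to (4). By the induction hypothesis the terms from $U^0$ are also bounded uniformly in $n$, except possibly

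$$\sum_{j\in U^0,\ b_j\leqslant i}u_j(0)\sum_tf_j(t)\,\nabla^{b_j}\xi(t).$$

This sum of nonnegative terms is therefore bounded too. As $n\to\infty$, $\nabla^{b_j}\xi$ increases to a polynomial of degree $i-b_j$. This completes the induction.

PROPOSITION 4. *There is an $\eta>0$, the same for all flows, such that $\sum_t(1-\eta)^{-t}f_j(t)<\infty$ for $j\in U_{l+1}$.*

PROOF. Every kernel vector which is nonnegative on $U^0$ has a positive multiple in $\mathcal Y$, and so vanishes on $U_{l+1}$. By Farkas' lemma some polynomial combination $h$ of the rows is zero on $J^+$, nonnegative on $J^-$ and positive on $U_{l+1}$. Since $h\cdot y^0=0$, it is zero on $J^-$. On $U_{l+1}$ write $h_j=\delta^{b_j}u_j(\delta)$ with $u_j(0)>0$.

By Proposition 3, identity (4) holds for this $h$ and for

$$\xi_I(t)=\sum_{i=0}^I\binom{t+i-1}{i}\eta^i,\qquad t\geqslant1.$$

For $t>b$ we have $\nabla^b\xi_I=\eta^b\xi_{I-b}$, and $\xi_I$ increases with $I$ to $(1-\eta)^{-t}$. For small fixed $\eta$ it follows that $h_j(\nabla)\xi_I\geqslant c\,\xi_{I-b_j}$ when $t>\deg h$. The remaining terms of (4) are bounded uniformly in $I$. Let $I\to\infty$.

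By Proposition 4 and the definition of $\rho$, the set $J_l$ is nonempty. The construction therefore ends. Q.E.D.

REMARK. As flows are bounded, $k_j\leqslant0$ on $J_1$. We write

$$N=\{j\in J_1\mid k_j=0\},\qquad W=J_1\setminus N,\qquad m_j=-k_j\ \ (j\in J_1).$$

For rational data these can be computed. The set $N$ is the largest support of a constant flow. Outside $N$, the number $m_j$ is the order at $\delta=0$ of $\max y_j$ under the constraints in the proof of Proposition 3.

By Farkas' lemma some vector $g(S-P)$ is nonnegative and is at least 1 outside $N$. By telescoping, this bounds $\sum_t\sum_{j\notin N}x_j(t)$ for all plans at once. Starting from that bound, the estimates in Propositions 3 and 4 are explicit. Hence we can compute $C$ and $\gamma<1$ such that every plan satisfies

$$\sum_tt^{m_j-1}x_j(t)\leqslant C,\quad j\in W,\qquad\qquad x_j(t)\leqslant C\gamma^t,\quad j\notin J_1. \tag{5}$$

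### 3.2 *Relations between Plans and Regular Flows*

Fix a level $l$ and rescale by $\rho_l$ as above. Row operations turn the equations for $U_l$ into

$$A(\sigma)x_{J_l}+A''(\sigma)x_{U_{l+1}}=0$$

together with equations in $x_{U_{l+1}}$ alone, where $A$ has full row rank. Let $D$ be the product of the nonzero maximal minors $\Delta_I=\det A_I$, with $D=1$ if $A$ has no rows. Let $\Lambda$ consist of 1 and the roots of $D$ of modulus one.

For $d\geqslant1$, let $\kappa_d(t)$ be the multiple of $\prod_{\lambda\in\Lambda}|1+\lambda^t|^{2d}$ with $\kappa_d[1]=1$. This is a kernel of Bochner–Fejér type. Its set of bases $\Omega_d$ contains $\Lambda$.

By the Kronecker–Weyl theorem, the points $(\lambda^t)_{\lambda\in\Lambda}$ are equidistributed in a closed subgroup of the torus. On this subgroup $\prod|1+\zeta_\lambda|$ has its only maximum at the identity. Hence $\kappa_d[\lambda]\to1$ as $d\to\infty$, for $\lambda\in\Lambda$.

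Fix a nonprincipal ultrafilter. For a sequence $a$ of order 0, let $\mathcal M(a)$ be the limit of $(\log n)^{-1}\sum_{t\leqslant n}a(t)/t$ along it.

THEOREM 3. *Let $\kappa_d$ be the kernels of level* 1. *For every $\epsilon>0$ there is a $d$ with the following property. For each plan $x$ there is a regular flow $x'$ such that*

$$|x'(1)-x(1)|\leqslant\epsilon,\qquad\limsup_t|x'(t)-p(t)|\leqslant\epsilon,\qquad\text{where }\ p(t)=\mathcal M_s\big(\kappa_d(t-s)x(s)\big).$$

PROOF. We replace the tail of $x$, one level at a time. The errors have to be small enough to be covered by the sequences (3). Three propositions, which concern a fixed level, show that this is possible.

Call a complex sequence $f$ with components in $J_l$ *tempered* if $A(\sigma)f=0$ for large $t$ and each $f_j$ has order $k_j$. Call such an $f$ *removable* if for all large $n$ there is an $f^n$ with the following properties. It satisfies $A(\sigma)f^n=0$ from some epoch on, independent of $n$. The difference $f^n-\theta_nf$ vanishes outside $[n,6n]$, and

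$$\max_t|f_j^n-\theta_nf_j|=\begin{cases}O(n^{k_j}),&k_j\geqslant0,\\ o(n^{k_j}),&k_j<0.\end{cases}$$

The removable sequences form a linear space.

Let $\Omega\supset\Lambda$ be a finite subset of the unit circle, and let $\nu$ be a positive integer exceeding all $k_j$. Put $\chi(z)=\prod_{\mu\in\Omega}(z-\mu)$ and $X=\operatorname{diag}(\chi^{\nu-k_j})$.

PROPOSITION 5. *Let $G$ be a polynomial matrix with $AXG=0$. Let $v=O(t^\nu)$ and $Y=G(\sigma)v$, with $Y_j=o(t^\nu)$ whenever $k_j<0$. If $f=X(\sigma)Y$ is tempered, then it is removable.*

PROOF. We split $f$ into two convolutions and cut them off separately. Put

$$\omega_j=n^{k_j-1}+n^{-1}\sum_{t=n}^{6n}|f_j(t)|.$$

This is $O(n^{k_j})$, and it is $o(n^{k_j})$ if $k_j<0$.

For $\Delta_I\ne0$ let $\Pi_I=D\cdot(\mathrm{Id}-A_I^{-1}A)$, where $A_I^{-1}A$ is placed in the rows $I$. This is a polynomial matrix with $A\Pi_I=0$ and $\Pi_I(\sigma)f=D(\sigma)f$. By Cramer's rule its nonzero entries are $D$ on the diagonal, or $\pm D\Delta_{I'}/\Delta_I$ in position $(j,i)$, where $j\in I$, $i\notin I$ and $I'=(I\setminus\{j\})\cup\{i\}$.

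Let $\mathbf 1_0$ be the unit impulse at 0. By partial fractions, $D(\sigma)E=\mathbf 1_0$ has a two-sided solution

$$E=E_0+\sum_{\lambda\in\Lambda}\ \sum_{L=1,2,4,\dots}E_{\lambda L},\qquad E_{\lambda L}(s)=\lambda^sp_\lambda(s)\{\theta(s/L)-\theta(2s/L)\}.$$

Here $E_0$ decays geometrically in both directions, and $\deg p_\lambda<\operatorname{ord}_\lambda D$, where $\operatorname{ord}_\lambda$ is the multiplicity of the root $\lambda$.

Let $I(\lambda,L)$ maximize $L^{-\operatorname{ord}_\lambda\Delta_I}\prod_{i\in I}\omega_i$, and let $I_0$ maximize $\prod_{i\in I}\omega_i$, both over the sets with $\Delta_I\ne0$. With $\eta(s)=\theta(8|s|/n)$ define

$$H=\Pi_{I_0}(\sigma)(\eta E_0)+\sum_{\lambda,L}\Pi_{I(\lambda,L)}(\sigma)(\eta E_{\lambda L}),\qquad \ell=\mathbf 1_0-D(\sigma)(\eta E).$$

For large $n$ both are supported in $|s|\leqslant0.6n$. Moreover $A(\sigma)H=0$, and $f=H*f+\ell*f$ for $t\geqslant2n$.

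The sequence $\lambda^{-s}\eta E_{\lambda L}$ is supported in $[L,4L]$, and its $b$-th differences are $O(L^{\operatorname{ord}_\lambda D-1-b})$. So a polynomial in $\sigma$ with a root of multiplicity $b$ at $\lambda$ maps $\eta E_{\lambda L}$ to a sequence with that bound. For the entry $(j,i)$ of $\Pi_I$, $I=I(\lambda,L)$, the bound is

$$CL^{-1+\operatorname{ord}_\lambda\Delta_I-\operatorname{ord}_\lambda\Delta_{I'}}\leqslant CL^{-1}\omega_j/\omega_i,$$

by the choice of $I$. A diagonal entry gives $C/L$. Likewise, the entry $(j,i)$ of $\Pi_{I_0}$ vanishes unless $\omega_i\leqslant\omega_j$. Summing over the pieces, we obtain

$$|H_{ji}(s)|\leqslant\frac{C\,\omega_j}{\omega_i(1+|s|)}.$$

Since $|\theta_n(t-s)-\theta_n(t)|\leqslant C|s|/n$, it follows that

$$\big|H*(\theta_nf)-\theta_n\cdot(H*f)\big|_j\leqslant C\omega_j\qquad\text{on }[2n,5n]. \tag{6}$$

The same estimate of differences applies to $\ell=D(\sigma)((1-\eta)E)$. It gives $\sum_s|\chi(\sigma)^b\ell(s)|=O(n^{-b})$ for every $b\geqslant0$.

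Say that a sequence $u$, depending on $n$, has *size* $a_n$ if $\chi(\sigma)^bu=O(a_nn^{-b})$ for every $b\geqslant0$, within any fixed distance of $[2n,5n]$. Then $\ell*v$ has size $n^\nu$, and $\ell*Y_j$ has size $a_{nj}=\max_{[n,6n]}|Y_j|$.

Call $\vartheta$ *slow* if its $b$-th differences are $O(n^{-b})$ for every $b\geqslant0$. For a fixed polynomial $w$ and slow $\vartheta$ we have

$$w(\sigma)(\vartheta u)=\vartheta\,w(\sigma)u+n^{-1}\sum_i\vartheta_i\,\sigma^iu,$$

with finitely many slow $\vartheta_i$. Taking $w=\chi$ and using induction on $b$, we see that multiplication by a slow sequence preserves size. Taking for $w$ the entries of $G$, we see that component $j$ of $G(\sigma)(\theta_n\cdot(\ell*v))$ has size $a_{nj}+n^{\nu-1}$. Hence $g=X(\sigma)G(\sigma)(\theta_n\cdot(\ell*v))$ satisfies $A(\sigma)g=0$ and

$$|g_j|+|\ell*f_j|\leqslant Cn^{k_j-\nu}(a_{nj}+n^{\nu-1})\qquad\text{on }[2n,5n]. \tag{7}$$

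The sequence $H*(\theta_nf)+g$ is annihilated by $A(\sigma)$, equals $f$ on $[2n,2.3n]$, and vanishes beyond $5n$. Take it as $f^n$ for $t\geqslant2n$, and put $f^n=f$ before. The required bounds follow from (6) and (7).

For tempered $f$ and $k_j\geqslant0$, write $\hat f_j(\mu)=\mathcal M(\mu^{-t}t^{-k_j}f_j)$.

PROPOSITION 6. *For every tempered $f$ there is a tempered exponential polynomial $e$ such that $f-e$ is removable, the bases of $e$ of modulus one lie in $\Omega$, and $\hat e=\hat f$ on $\Omega$.*

PROOF. The forward and backward fundamental solutions of $\chi(\sigma)^b$ are $O((1+|s|)^{b-1})$. We use them to solve $X(\sigma)Y=f$. If $k_j\geqslant0$, forward summation gives $Y_j=O(t^\nu)$. If $k_j<0$, we first invert $\chi^{-k_j}$ by summation from infinity, which by (2) gives a sequence tending to zero. We then invert $\chi^\nu$ forward, which gives $Y_j=o(t^\nu)$.

Unimodular column operations bring $AX$ to the form $(A_1\ \ 0)$, with $A_1$ nonsingular. Here $\det A_1$ divides every maximal minor of $AX$, so its roots of modulus one lie in $\Omega$. For large $t$ we thus have

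$$Y=Y^0+G(\sigma)v,\qquad AXG=0,\qquad v=O(t^\nu),$$

where $Y^0=O(t^\nu)$ is an exponential polynomial whose bases are roots of $\det A_1$. Such an exponential polynomial has no base outside the unit circle, and has degree at most $\nu$ at the bases on it.

For a sequence $Z=O(t^\nu)$, call $\mathcal M(\mu^{-t}t^{-\nu}Z)$ its mean at $\mu$. Let $v_\mu$ be the mean of $v$ at $\mu$, and put

$$v^1=\sum_{\mu\in\Omega}v_\mu\mu^tt^\nu,\qquad Y^1=Y^0+G(\sigma)v^1,\qquad e=X(\sigma)Y^1.$$

Then $e$ is tempered, and $Z=Y-Y^1=G(\sigma)(v-v^1)$ has mean zero at every $\mu\in\Omega$. If $k_j<0$, the means of $Y_j^1$ vanish as well. So $Y_j^1=o(t^\nu)$, and hence $Z_j=o(t^\nu)$. By Proposition 5, $f-e$ is removable.

For $k_j\geqslant0$ and $\mu\in\Omega$, summation by parts gives

$$\sum_t\theta_n(t)\mu^{-t}t^{-k_j-1}\chi(\sigma)^{\nu-k_j}Z_j(t)=\text{const}\cdot\sum_t\theta_n(t)\mu^{-t}t^{-\nu-1}Z_j(t)+O(1).$$

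Replacing $\theta_n$ by the restriction $t\leqslant n$ changes either side by $O(1)$. Dividing by $\log n$ yields $\hat e_j(\mu)=\hat f_j(\mu)$.

PROPOSITION 7. *For every real tempered $f$ and every $d$ there is a real tempered exponential polynomial $e$ such that $f-e$ is removable and, for $k_j\geqslant0$,*

$$\Big|t^{-k_j}e_j(t)-\mathcal M_s\big(\kappa_d(t-s)s^{-k_j}f_j(s)\big)\Big|\leqslant\sum_{\lambda\in\Lambda}|1-\kappa_d[\lambda]|\,|\hat f_j(\lambda)|+o(1). \tag{8}$$

PROOF. Apply Proposition 6 with $\Omega=\Omega_d$ to obtain $e'$. Its part $e^\mu$ with base $\mu$ is again tempered. Put

$$f'=\sum_{\mu\in\Omega_d\setminus\Lambda}(1-\kappa_d[\mu])e^\mu.$$

Apply Proposition 6 to $f'$, now with $\Omega=\Lambda$, to obtain $e''$. As $\hat f'$ vanishes on $\Lambda$, we have $e_j''=o(t^{k_j})$.

Let $e$ be the real part of $e'-f'+e''$. Then $f-e$ is removable. The mean in (8) equals $\sum_\mu\kappa_d[\mu]\hat f_j(\mu)\mu^t$, and (8) follows.

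We can now finish the proof of Theorem 3. Every flow is regular on $J_0$. We treat the levels $l=q,\dots,1$ in turn, so suppose that the current flow $x$ is regular on $U_{l+1}$.

After rescaling, $x_{U_{l+1}}$ is eventually a geometrically decaying exponential polynomial. Since $A$ has full row rank, there is a geometrically decaying exponential polynomial $e^0$ such that $f=x_{J_l}-e^0$ satisfies $A(\sigma)f=0$ for large $t$. By Theorem 2a, $f$ is tempered. The mean in (8) is nonnegative because $x\geqslant0$.

Let $\epsilon'>0$. Choose $d$ so that the sums in (8) are below $c\epsilon'/4$, with $c$ from (3), and take $e$ from Proposition 7. Put $g=f-e$, $n_i=7^in$ and

$$u=\frac1M\sum_{i=1}^M\big(g^{n_i}-g+\epsilon's^{1/n_i}\big).$$

For large $n$ we have $A(\sigma)u=0$ at all $t\geqslant1$. If $\bar\theta$ is the average of the $\theta_{n_i}$, then

$$x_{J_l}+u=\bar\theta x_{J_l}+(1-\bar\theta)(e+e^0)+\frac1M\sum_i(g^{n_i}-\theta_{n_i}g)+\frac{\epsilon'}M\sum_is^{1/n_i}. \tag{9}$$

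First let $k_j\geqslant0$. The summands of the third term have disjoint supports, so that term is at most $Ct^{k_j}/M$ in modulus. Choose $M$ with $C/M<c\epsilon'/4$, and then take $n$ large. The second term is then at least $-c\epsilon't^{k_j}/2$, and the last is at least $c\epsilon't^{k_j}$.

Next let $k_j<0$. The $i$-th error is $o(n_i^{k_j})$ on $[n_i,6n_i]$, and is therefore at most $\epsilon's_j^{1/n_i}/3$ in modulus. The second term vanishes before $n_1$ and decays at a fixed geometric rate. For large $n$ it is at most a third of the last term in modulus.

Thus (9) is nonnegative. For large $t$ it equals $e+e^0+(\epsilon'/M)\sum_is^{1/n_i}$, which is regular.

If $l\geqslant2$, fix $\gamma\in(\rho_l,\rho_{l-1})$. The sequences $g^{n_i}-g$ vanish before $n$ and are polynomially bounded, uniformly in $n$. Hence $\|\rho_l^tu\|_\gamma=O(\epsilon')$ for large $n$. Extend $\rho_l^tu$ by zero on $U_{l+1}$, and by Theorem 2c elsewhere, and add it to $x$. The result is a flow which is regular on $U_l$ and differs from $x$ by $O(\epsilon')$, uniformly in $t$. This changes $p$ by $O(\epsilon')$, since the kernel is nonnegative with mean one.

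If $l=1$, then $|\hat f_j(\lambda)|\leqslant2$ for small $\epsilon'$, so $d$ can be chosen independently of the plan. We have $u(1)=O(\epsilon')$. By (8), the tail of (9) is within $O(\epsilon')$ of $p$ on $N$. Outside $N$ the new flow tends to zero, and $p=0$. Q.E.D.

### 3.3 *Linear Programming*

From now on $\kappa_d$, $\Omega_d$ and $s^\delta$ refer to level 1. Let $Q^1$ consist of the columns $J_1=N\cup W$ of $Q$. For $|\mu|=1$ put

$$Q_\mu(\delta)=Q^1(\mu(1-\delta))\operatorname{diag}(\delta^{m_j}).$$

Take a Smith form $Q_\mu=V_1\Sigma V_2$, with nonzero diagonal entries $\delta^{b_i}u_i(\delta)$, $u_i(0)\ne0$. Let $Z_\mu(\delta)$ have as its $i$-th row $u_i$ times the $i$-th row of $V_2$. We need two properties.

1. For some $b\geqslant1$, the matrix $\delta^bZ_\mu$ is a polynomial left multiple of $Q_\mu$.

2. If $Z_\mu(0)a=0$, then $a(\delta)=V_2(\delta)^{-1}V_2(0)a$ is a polynomial vector with $a(0)=a$ and $Q_\mu(\delta)a(\delta)=0$.

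The variables of the program are $x(1),\dots,x(T)$ and the coefficients of real trigonometric polynomials $\bar x,y^1,\dots,y^T$ with bases in $\Omega_d$. The polynomial $\bar x$ has components in $N$, and the $y^\tau$ have components in $W$. Write $a_\tau(\mu)=\tau^{-1}\sum_{t\leqslant\tau}\mu^{-t}x_N(t)$. In the program, $|\cdot|$ is the maximum norm of the real and imaginary parts, so that all constraints are linear.

$$\text{maximize}\qquad\sum_{j\in N}r_j\,\bar x_j[1]$$

subject to

$$Sx(1)=\beta,\qquad Sx(t+1)=Px(t),\qquad t<T, \tag{10}$$

$$\left|Z_\mu(0)\begin{pmatrix}\kappa_d[\mu]\,a_\tau(\mu)-\bar x[\mu]\\ y^\tau[\mu]\end{pmatrix}\right|\leqslant\frac{C_d}\tau,\qquad\mu\in\Omega_d,\ \tau\leqslant T, \tag{11}$$

$$x(t),\ \bar x(t),\ y^\tau(t)\geqslant0,\qquad|\bar x[\mu]|,\ |y^\tau[\mu]|\leqslant C_d,\qquad\mu\in\Omega_d,\ \ t,\tau\leqslant T. \tag{12}$$

The constant $C_d$ is determined in the following proof. We denote the optimal value by $\psi_{T,d}(\beta)$, and put $\psi(\beta)=\inf_{T,d}\psi_{T,d}(\beta)$.

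THEOREM 4. a. *For every $\beta\in B$ we have $\limsup_n\phi_n(\beta)\leqslant\psi(\beta)$.*

b. *If $\beta\in\operatorname{ri}B$, there are regular plans from $\beta$ with average reward arbitrarily close to $\psi(\beta)$.*

PROOF. a. Let $x$ be a plan from $\beta$ and let $\mu\in\Omega_d$. For $j\in W$ put $c_j(i)=\binom{i+m_j-1}{m_j-1}$ if $i\geqslant0$, and $c_j(i)=0$ otherwise. Define

$$Y_j=x_j,\quad j\in N,\qquad\qquad Y_j(t)=\sum_sc_j(s-t)\mu^{t-s}x_j(s),\quad j\in W.$$

By (5), $Y$ is bounded. With $\partial=1-\mu^{-1}\sigma$ we have $\partial^{m_j}Y_j=x_j$. Hence $Q_\mu(\partial)Y=Q^1(\sigma)x_{J_1}=O(\gamma^t)$, again by (5).

By property 1, the bounded sequence $\mu^{-t}Z_\mu(\partial)Y(t)$ has $b$-th differences $O(\gamma^t)$. It is therefore a constant $z_\mu$ plus $O(\gamma^t)$. When we average it, the terms containing a factor $\partial$ telescope. Thus

$$Z_\mu(0)\,\frac1n\sum_{t\leqslant n}\mu^{-t}Y(t)=z_\mu+O(1/n). \tag{13}$$

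For $n\geqslant T\geqslant\tau$ and $j\in W$ put

$$w_j^\tau(s)=x_j(s)\Big\{\frac1\tau\sum_{t\leqslant\tau}c_j(s-t)-\frac1n\sum_{t\leqslant n}c_j(s-t)\Big\}.$$

This is nonnegative because $c_j(s-t)$ is nonincreasing in $t$. By (5), its sum over $s$ is at most $C$. Define

$$\bar x(t)=\frac1n\sum_{s\leqslant n}\kappa_d(t-s)x_N(s),\qquad y^\tau(t)=\sum_s\kappa_d(t-s)w^\tau(s).$$

Subtract (13) for $n$ from (13) for $\tau$, and multiply by $\kappa_d[\mu]$. This shows that (11) and (12) hold with a constant $C_d$ which is independent of $x$, $n$ and $T$. For rational data $C_d$ can be computed from (5) and the Smith forms. The objective differs from the $n$-period average reward of $x$ by $O(1/n)$, which proves a.

b. Let $\epsilon>0$ and take $d$ from Theorem 3. By compactness there are a plan $x$ from $\beta$ and polynomials $\bar x,y^1,y^2,\dots$ which satisfy (10)–(12) for every $T$, with objective at least $\psi(\beta)$. Take $p$ and $x'$ from Theorem 3.

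Apply $\mathcal M$ to (11) in the variable $\tau$. Changing the order of summation gives $\mathcal M_\tau(a_\tau(\mu))=\mathcal M(\mu^{-t}x_N)$. So, with $y=\mathcal M_\tau(y^\tau)\geqslant0$,

$$Z_\mu(0)\begin{pmatrix}p_N[\mu]-\bar x[\mu]\\ y[\mu]\end{pmatrix}=0,\qquad\mu\in\Omega_d.$$

Let $a^\mu(\delta)$ be the polynomial vectors which property 2 assigns to these kernel vectors. Put

$$g^\delta(t)=\operatorname{Re}\sum_\mu\mu^t(1-\delta)^t\operatorname{diag}(\delta^{m_j})\,a^\mu(\delta),$$

extended by zero outside $J_1$. This is a solution for every $\delta\geqslant0$. Uniformly in $t$,

$$g_j^\delta(t)=\begin{cases}(1-\delta)^t\{p_j(t)-\bar x_j(t)+O(\delta)\},&j\in N,\\ \delta^{m_j}(1-\delta)^t\{y_j(t)+O(\delta)\},&j\in W.\end{cases}$$

With $c$ from (3), consider the solution

$$x''=x'+g^\delta-g^0+(3\epsilon/c)\,s^\delta.$$

We claim that it is a regular flow if $\delta>0$ is small.

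Choose $t_0$ so that $x'\geqslant p-2\epsilon$ for $t\geqslant t_0$. On $N$ we then have

$$x''(t)\geqslant(1-\delta)^tp(t)+\{1-(1-\delta)^t\}\bar x(t)+\epsilon-O(\delta)\geqslant\epsilon/2,\qquad t\geqslant t_0.$$

For $t<t_0$ we have $g^\delta-g^0=O(\delta)$, so $x''$ is positive on $N$ there too. On $W$, the term with $s^\delta$ exceeds twice the negative part of $g^\delta$. Moreover, $(1-\delta)^t$ eventually dominates $x'_W$, which is summable and regular and so decays geometrically. Outside $J_1$ we have $x''=x'$. This proves the claim.

For small $\delta$, the average reward of $x''$ is at least $\psi(\beta)-O(\epsilon)$, and $\beta''=Sx''(1)=\beta+O(\epsilon)$. The constants here depend only on the model.

It remains to correct the initial vector. Let $\tilde B$ be the cone generated by $B$. By Theorem 3, the initial vectors of regular flows form a dense convex subset of $\tilde B$. This subset therefore contains $\operatorname{ri}\tilde B$.

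Fix a small $\eta>0$. The vector $\beta-(1-\eta)\beta''=\eta\beta+O(\epsilon)$ lies in the span of $\tilde B$. Since $\beta\in\operatorname{ri}B$, it lies in $\operatorname{ri}\tilde B$ for small $\epsilon$. Add a regular flow from this vector to $(1-\eta)x''$. The result is a regular plan from $\beta$ with average reward at least $\psi(\beta)-O(\eta)$. Q.E.D.

Statements (i)–(iii) of §2.2 follow, with $\phi=\psi$. For the discounted values, observe that a normalized discounted reward is a convex combination of the $n$-period averages, with weights that move off to infinity as the discount factor tends to one.

Since $r$ is arbitrary, Theorem 4 also describes the frequencies. For $\beta\in\operatorname{ri}B$, the convex sets of vectors $n^{-1}\sum_{t\leqslant n}x(t)$ converge in the Hausdorff metric. Their limit is the closure of the set of limiting frequencies of regular plans from $\beta$.

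### 3.4 *Computation*

DEFINITION. A *certificate* for $(\beta,w)$ is a bounded semialgebraic set $\mathcal S$ of pairs $(x,u)$, with $x\geqslant0$ and $u\in\mathbf R$, which has the following two properties. Some pair in $\mathcal S$ has $Sx=\beta$. Every $(x,u)\in\mathcal S$ has a successor $(x',u')\in\mathcal S$ with

$$Sx'=Px,\qquad u'\leqslant u+r\cdot x-w.$$

By following successors we obtain a plan from $\beta$ whose lim inf average reward is at least $w$.

THEOREM 5. *Let the data be rational.*

a. *If $\beta\in\operatorname{ri}B$, the algorithm of* §2.2 *stops.*

b. *For every rational $\epsilon>0$ one can compute a $T$ such that $B_T$ is within Hausdorff distance $\epsilon$ of $B$.*

PROOF. First we show that a regular plan $x$ from $\beta$, with average reward $w_0\geqslant w$, yields a certificate.

The sequence $u(t)=\sum_{s<t}(r\cdot x(s)-w_0)$ is bounded and is eventually an exponential polynomial. Let $1=\alpha_0>\dots>\alpha_h$ be the moduli of the bases of $x$ and $u$, and let $\lambda$ be the vector of their phases $\mu/|\mu|$. The closure $\Gamma$ of $\{\lambda^t\}$ is a closed subgroup of a torus, and hence a real algebraic set. For large $t$,

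$$(x(t),u(t))=\Phi(t,\lambda^t,\alpha_0^t,\dots,\alpha_h^t),$$

where $\Phi(s,\zeta,a)$ is polynomial in $s$ and linear in $a$ and in $\zeta$. Let $\nu$ exceed its degree in $s$, and put

$$\mathcal Z=\{(s,\zeta,a)\mid s\geqslant t_0,\ \zeta\in\Gamma,\ a_0=1,\ 0<a_{i+1}\leqslant s^{-\nu}a_i\}.$$

For large $t_0$ this set contains the arguments belonging to $t\geqslant t_0$. It is mapped into itself by $(s,\zeta,a)\mapsto(s+1,\lambda\zeta,\alpha a)$, where the products are componentwise.

On $\mathcal Z$ the map $\Phi$ is bounded. By regularity each nonzero $x$-component has the form $a_is^k(p(\zeta)+O(1/s))$ with $\min_\Gamma p>0$, and so is positive for large $t_0$. The equations $Sx'=Px$ and $u'=u+r\cdot x-w_0$ hold along the plan. They therefore hold for the coefficient of each $a_is^k$ on $\Gamma$, and so throughout $\mathcal Z$. Thus $\Phi(\mathcal Z)$, together with the first $t_0$ pairs $(x(t),u(t))$, is a certificate.

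Fix the number and the degrees of the polynomials defining $\mathcal S$, and the Boolean formula combining their signs. The existence of real coefficients which make $\mathcal S$ a certificate is then a first-order sentence about the real field. By Tarski's theorem [17] it is decidable. So the rational numbers $w$ which have a certificate can be enumerated.

a. By Theorem 4 the supremum of these numbers is $\phi(\beta)$. The programs (10)–(12) have computable algebraic coefficients, and the infimum of their values is also $\phi(\beta)$.

b. In the same way, search for a $T$ and for certificates showing that each vertex of $B_T$ is at distance less than $\epsilon$ from some point of $B$. This suffices because $B\subset B_T$ and $B$ is convex. The search succeeds because $B_T$ decreases to $B$ and every point of $\operatorname{ri}B$ has a regular plan. Q.E.D.

REMARKS. 1. *The simpler programs can be wrong.* Let the decisions be $(u,c,c')$ with $|u|\leqslant1$ and $-1\leqslant c\leqslant c'\leqslant1$. Let $S$ give $(u,c)$, let $P$ give $(u+c,c')$, and let the reward be $u$.

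A positive $c$ eventually drives $u$ above 1. Hence $\phi=-\frac12$ at the interior point $\beta=(0,-\frac12)$. If feasibility is required for only $n$ periods, the choice $c'=3/(2n)$ gives an average reward tending to $\frac14$.

The constraints of [10] would read $Sx=Px$ and $Sx+(S-P)y=\beta$, with $x\in\mathcal X$ and $y$ in the cone generated by $\mathcal X$. They allow $x=(1,0,0)$ and $y=2\cdot(0,\frac12,\frac34)$, with value 1. In this example the variables which raise $c$ have $m_j=2$.

2. *One linear program is not enough.* Let the decisions be $(z,h,h')$ with $z\in[-1,1]^2$, $0\leqslant h'\leqslant h\leqslant2$ and $h'\leqslant1-z_1$. The state $(z,h)$ is followed by $(Rz,h')$, where $R$ is the rotation with cosine $3/5$. The reward is $h$.

As $R$ has infinite order, $B$ is the product of the unit disc and $[0,2]$, and $\phi(z,h)=\min\{h,1-\|z\|_2\}$. This function is not piecewise linear, and it is irrational at $z=(\frac12,\frac12)$, $h=1$.

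3. *The hypothesis $\beta\in\operatorname{ri}B$ cannot be dropped.* Let $F(u)=\min\{2u,2-2u\}$ and $f(u)=u(1-u)$. We use the identity $4f(u)=F(u)+f(F(u))$, which underlies the expansion of the parabola in iterated tent maps (see e.g. [20]).

Let the decisions be $(u,w,u')$ with $u,w\in[0,1]$ and $0\leqslant u'\leqslant F(u)$. The state $(u,w)$ is followed by $(u',w')$, where $w'=4w-u'$. The reward is $u$.

Since $s+f(s)$ is strictly increasing on $[0,1]$, we have $w'-f(u')\geqslant4(w-f(u))$, with equality only for $u'=F(u)$. A positive difference would grow without bound. So the only plan from $\beta=(u,f(u))$ follows the orbit of $u$ under $F$.

Choose $u$ so that this orbit spends rapidly increasing stretches of time alternately in $[0,\frac12]$ and in $[\frac12,1]$. Such a point exists because $F$ maps each half onto $[0,1]$ (cf. [5]). During most of a long stretch the orbit is near the fixed point 0 or $\frac23$, respectively. Hence $\liminf\phi_n(\beta)=0$ and $\limsup\phi_n(\beta)=\frac23$.
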